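# A short proof of the limiting behaviour of the relative frailty variance in discrete frailty models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frailty models describe unobserved heterogeneity in time-to-event data, and the relative frailty variance (RFV) records how much of it remains among survivors. Bardo and Unkel (2023) showed that the RFV of a discrete frailty with increasingly ordered support tends to infinity if the smallest frailty value is zero, and to zero otherwise. We derive both limits from a single elementary bound on the mean squared distance of a survivor's frailty from the smallest value. The proof needs no convergence theorem, no differentiation and no moment assumption, and it gives explicit bounds at every positive time. Piecewise constant frailties and frailties that are not discrete are treated as extensions.

**Keywords:** Cross-ratio function, Cure rate, Discrete frailty, Relative frailty variance, Survival analysis

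## 1 Introduction

Individuals with the same observed covariates may still differ in their risk of an event. A frailty model expresses these differences through a latent factor that multiplies the hazard rate (Vaupel et al., 1979). Since frail individuals tend to fail early, the distribution of this factor among survivors changes with time. Its squared coefficient of variation is the relative frailty variance (RFV); see Hougaard (1984) and Farrington et al. (2012). Discrete frailties are of interest when the population consists of latent risk classes, one of which may be cured (see, e.g., Caroni et al., 2010).

Farrington et al. (2012) showed that an atom at zero drives the RFV to infinity. Bardo and Unkel (2023, Proposition 1) completed this to a dichotomy for discrete frailties with increasingly ordered support: without such an atom, the RFV tends to zero. Bardo et al. (2025) rely on the dichotomy when comparing families of discrete frailty distributions.

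The proof of Bardo and Unkel (2023) refers to Farrington et al. (2012) for the first case. For the second case it applies Tannery's theorem twice, and it finds a dominating series by differentiating the survivors' probabilities and following the signs of the derivatives. Frailties with an infinite mean or variance require a further argument on uniform convergence.

Related results exist outside this literature. The survivors' distributions form a natural exponential family, and Jørgensen et al. (1994) studied the variance function $V$ of such families at the boundary. If the support $S$ has infimum zero, then $V(\mu)\to0$ and $V(\mu)/\mu\to\inf(S\setminus\{0\})$ as the mean $\mu$ decreases to zero. The dichotomy can also be deduced from these limits. Abbring and van den Berg (2007) obtained gamma limits for the rescaled frailty of survivors in a large class of models.

The present note proves both cases of the dichotomy without using any of these results. Its only analytic input is the inequality $x^2\le e^x$ for $x\ge0$. In particular, no limit is exchanged with a sum, a step that even a direct proof by dominated convergence would contain. The devices involved are familiar. Bounding a normalizing constant by the mass at or near the minimum is the usual first step of Laplace's method (see Beltrán and Hardy, 2018, Section 2, for non-asymptotic estimates in this spirit). The role of the gap above zero is already visible in the result of Jørgensen et al. (1994). Our contribution is the reduction of both cases to one explicit estimate.

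Section 2 fixes the model and the notation. Section 3 states the result and two extensions, and Section 4 contains a brief discussion. The main proof is given in full in Appendix A, and the extensions are proved in Appendix B.

## 2 Univariate and shared frailty models

Let $\boldsymbol T=(T^{(1)},\dots,T^{(J)})$, with $J\ge1$, be event times that are independent given a frailty $Z\ge0$. Their conditional hazard rates are

$$
\lambda^{(j)}(t\mid Z=z)=z\,\lambda_0^{(j)}(t),\qquad j=1,\dots,J, \tag{1}
$$

where the baseline hazards are locally integrable. Covariates are held fixed and omitted from the notation. The model is univariate for $J=1$ and a shared frailty model for $J\ge2$. We exclude the case $P(Z=0)=1$, in which the RFV is undefined.

For $\boldsymbol t=(t_1,\dots,t_J)$, write

$$
\Lambda=\Lambda_0(\boldsymbol t)=\sum_{j=1}^J\int_0^{t_j}\lambda_0^{(j)}(u)\,du .
$$

Then $P(\boldsymbol T>\boldsymbol t\mid Z)=e^{-\Lambda Z}$. By Bayes' rule, expectations among survivors are given by

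$$
\operatorname E_\Lambda f(Z):=\operatorname E\big(f(Z)\mid\boldsymbol T>\boldsymbol t\big)
=\frac{\operatorname E\big(f(Z)\,e^{-\Lambda Z}\big)}{\operatorname E\big(e^{-\Lambda Z}\big)},\qquad f\ge0. \tag{2}
$$

We write $\operatorname{Var}_\Lambda$ and $P_\Lambda$ for the corresponding variance and probability. The RFV is

$$
\operatorname{RFV}(\Lambda)=\frac{\operatorname{Var}_\Lambda(Z)}{(\operatorname E_\Lambda Z)^2}
=\frac{\operatorname E_\Lambda(Z^2)}{(\operatorname E_\Lambda Z)^2}-1. \tag{3}
$$

It is well defined for every $\Lambda>0$, even if $Z$ has no finite mean, because $z^2e^{-\Lambda z}$ is bounded on $[0,\infty)$ and $\operatorname E_\Lambda Z>0$.

For $J\ge2$, the cross-ratio function (CRF) equals $1+\operatorname{RFV}$; see Anderson et al. (1992) for $J=2$ and Bardo and Unkel (2023) for general $J$. The results below therefore also describe association within a cluster.

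## 3 Limiting behaviour of the RFV

### 3.1 Time-invariant discrete frailties

The limits in the following proposition are Proposition 1 of Bardo and Unkel (2023). We state them together with the bounds that our proof provides.

**Proposition 1.** *In model (1), let $Z$ be discrete with finitely or infinitely many support points $0\le z_{(1)}<z_{(2)}<\cdots$, and put $g=P(Z=z_{(1)})>0$. Then, for every $\Lambda>0$,*

$$
\begin{aligned}
\text{(i)}\quad&\operatorname{RFV}(\Lambda)\ \ge\ g\,z_{(2)}^2\,\Lambda^2-1 &&\text{if } z_{(1)}=0,\\[2pt]
\text{(ii)}\quad&\operatorname{RFV}(\Lambda)\ \le\ \frac{1}{g\,z_{(1)}^2\,\Lambda^2} &&\text{if } z_{(1)}>0 .
\end{aligned}
$$

*In particular, if $\Lambda_0(\boldsymbol t)\to\infty$ as $t_j\to\infty$ for some $j$, then*

$$
\lim_{t_j\to\infty}\operatorname{RFV}(\Lambda_0(\boldsymbol t))=
\begin{cases}\infty&\text{if } z_{(1)}=0,\\ 0&\text{if } z_{(1)}>0.\end{cases}
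$$

*Proof.* See Appendix A. ∎

The two opposite limits have a common cause. Among survivors, the mean squared distance $D$ between the frailty and $z_{(1)}$ becomes small. If $z_{(1)}>0$, the variance is at most $D$ while the mean stays above $z_{(1)}$, so the RFV is small. If $z_{(1)}=0$, the second moment equals $D$ while the squared mean is at most of order $D^2$, so the RFV is large.

### 3.2 Extensions

Bardo and Unkel (2023) also treat frailties that are piecewise constant in time. Let $0=\tau_0<\dots<\tau_{Q-1}<\tau_Q=\infty$, and suppose that the frailty in (1) equals $Z_q\ge0$ on $[\tau_{q-1},\tau_q)$. The joint distribution of $Z_1,\dots,Z_Q$ is arbitrary, and the event times are independent given these variables. When all components of $\boldsymbol t$ are at least $\tau_{Q-1}$, the RFV is that of $Z_Q$ given $\boldsymbol T>\boldsymbol t$.

**Corollary 2.** *Suppose that $Z_Q$ satisfies the assumptions of Proposition 1. As $\Lambda_0(\boldsymbol t)\to\infty$ with all components of $\boldsymbol t$ at least $\tau_{Q-1}$, the RFV tends to infinity if the smallest support point of $Z_Q$ is zero, and to zero otherwise.*

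Returning to model (1), the proof of Proposition 1 uses discreteness only through the atom at the minimum and, in case (i), the gap above it. The gap in (i) and the atom in (ii) can be dispensed with if only the limits are wanted. Part (i) of the next statement is the result of Farrington et al. (2012), and part (ii) also follows from Jørgensen et al. (1994).

**Proposition 3.** *In model (1), let $Z$ have an arbitrary distribution on $[0,\infty)$, not concentrated at zero. As $\Lambda\to\infty$,*

*(i) $\operatorname{RFV}(\Lambda)\to\infty$ if $P(Z=0)>0$;*

*(ii) $\operatorname{RFV}(\Lambda)\to0$ if $Z$ is almost surely bounded below by a positive constant.*

*Proof of Corollary 2 and Proposition 3.* See Appendix B. ∎

## 4 Discussion

The long-run dichotomy for discrete frailty models follows from one bound on a second moment among survivors. The resulting inequalities involve only the smallest positive support point and the probability of the smallest class. The upper tail of the frailty plays no part, which is why infinite moments need no separate treatment.

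The bounds need not give the true rate for a particular distribution. For a Poisson frailty with mean $\eta$, for instance, $\operatorname{RFV}(\Lambda)=e^\Lambda/\eta$. The one situation not covered by Proposition 3 is a frailty with mass arbitrarily close to zero but none at zero. The dichotomy fails there, since a gamma frailty has a constant positive RFV.

## Appendix A. Proof of Proposition 1

Put $Y=Z-z_{(1)}\ge0$ and $D=\operatorname E_\Lambda(Y^2)$. Since $x^2e^{-x}\le4e^{-2}<1$ for $x\ge0$, we have $Y^2e^{-\Lambda Y}\le\Lambda^{-2}$. Also, $\operatorname E(e^{-\Lambda Y})\ge P(Y=0)=g$. Cancelling the factor $e^{-\Lambda z_{(1)}}$ in (2) therefore gives

$$
D=\frac{\operatorname E\big(Y^2e^{-\Lambda Y}\big)}{\operatorname E\big(e^{-\Lambda Y}\big)}\ \le\ \frac1{g\Lambda^2}. \tag{4}
$$

(i) If $z_{(1)}=0$, then $D=\operatorname E_\Lambda(Z^2)$. As $Z$ is either zero or at least $z_{(2)}$, we have $z_{(2)}Z\le Z^2$, and so $0<\operatorname E_\Lambda Z\le D/z_{(2)}$. By (3) and (4),

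$$
1+\operatorname{RFV}(\Lambda)=\frac{D}{(\operatorname E_\Lambda Z)^2}\ \ge\ \frac{z_{(2)}^2}{D}\ \ge\ g\,z_{(2)}^2\,\Lambda^2 .
$$

(ii) If $z_{(1)}>0$, we use $\operatorname{Var}_\Lambda(Z)=\operatorname{Var}_\Lambda(Y)\le D$ and $\operatorname E_\Lambda Z\ge z_{(1)}$. By (3) and (4),

$$
\operatorname{RFV}(\Lambda)\ \le\ \frac{D}{z_{(1)}^2}\ \le\ \frac1{g\,z_{(1)}^2\,\Lambda^2}.
$$

Letting $\Lambda\to\infty$ gives both limits. ∎

## Appendix B. Proofs of the extensions

**Proof of Corollary 2.** Put $\Lambda_q=\sum_j\int_{\tau_{q-1}}^{\tau_q}\lambda_0^{(j)}(u)\,du$ for $q<Q$, and define

$$
W=\exp\Big\{-\sum_{q<Q}Z_q\Lambda_q\Big\}\in(0,1],\qquad
\tilde\Lambda=\Lambda_0(\boldsymbol t)-\sum_{q<Q}\Lambda_q .
$$

If all components of $\boldsymbol t$ are at least $\tau_{Q-1}$, then $P(\boldsymbol T>\boldsymbol t\mid Z_1,\dots,Z_Q)=We^{-\tilde\Lambda Z_Q}$. Hence $P(Z_Q=z\mid\boldsymbol T>\boldsymbol t)$ is proportional to $\tilde g(z)e^{-\tilde\Lambda z}$, where

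$$
\tilde g(z)=\frac{\operatorname E\big(W\,\mathbf 1\{Z_Q=z\}\big)}{\operatorname E(W)} .
$$

This is the survivors' distribution (2), at time $\tilde\Lambda$, of a time-invariant frailty with probability mass function $\tilde g$. The function $\tilde g$ does not depend on $\boldsymbol t$, and it has the same support as $Z_Q$ because $W>0$. Since $\tilde\Lambda\to\infty$, Proposition 1 applies. ∎

**Proof of Proposition 3.** (i) The Cauchy–Schwarz inequality gives $(\operatorname E_\Lambda Z)^2\le\operatorname E_\Lambda(Z^2)\,P_\Lambda(Z>0)$. Together with $\operatorname E(e^{-\Lambda Z})\ge P(Z=0)$, this yields

$$
1+\operatorname{RFV}(\Lambda)\ \ge\ \frac1{P_\Lambda(Z>0)}\ \ge\ \frac{P(Z=0)}{\operatorname E\big(e^{-\Lambda Z}\,\mathbf 1\{Z>0\}\big)} .
$$

The last denominator tends to zero by bounded convergence.

(ii) Let $a>0$ be the essential infimum of $Z$. Fix $\varepsilon>0$, and put $Y=Z-a-\varepsilon$ and $g_\varepsilon=P(Y\le0)>0$. As $Y\ge-\varepsilon$ almost surely, we have $Y^2\le\varepsilon^2+Y^2\mathbf 1\{Y>0\}$. Moreover, $Y^2\mathbf 1\{Y>0\}e^{-\Lambda Y}\le\Lambda^{-2}$ and $\operatorname E(e^{-\Lambda Y})\ge g_\varepsilon$. As in (4),

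$$
\operatorname{Var}_\Lambda(Z)\le\operatorname E_\Lambda(Y^2)\le\varepsilon^2+\frac1{g_\varepsilon\Lambda^2}.
$$

Since $\operatorname E_\Lambda Z\ge a$, it follows that $\limsup_{\Lambda\to\infty}\operatorname{RFV}(\Lambda)\le\varepsilon^2/a^2$. Now let $\varepsilon\to0$. ∎
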